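# False edges in joint sparse Gaussian graphical models: a one-ninth law for the log penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Gaussian graphical models can be estimated jointly by applying a concave penalty to the total strength of each edge across conditions. The resulting objective has many local minimizers. We ask how many false edges a local minimizer can contain once it has found the true ones. For the log penalty the answer is asymptotically one ninth of the selected edges. The bound needs no eigenvalue, incoherence or signal strength condition, and the dimension may be exponentially large. The constant is sharp, and every other concave penalty has a strictly larger worst case. For the bridge, inverse polynomial, lasso, SCAD and MCP penalties, the worst-case proportion is one. We also find the exact worst case among sparse local minimizers when the tuning parameter is $c\log p$. It jumps from 1 to 1/2 at $c=1/2$ and then decreases to 1/9.

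**Keywords:** false discovery proportion; Gaussian graphical models; joint sparsity; local minimizers; nonconvex penalty

## 1 Introduction

Gene networks from related tissues tend to share edges. Guo et al. (2011) exploited this with a group bridge penalty. Chun, Zhang and Zhao (2015) extended their method to a family of penalties indexed by $\nu>0$, and recommended the logarithm, $\nu=1$, on the evidence of simulations. Their theory does not distinguish among the members of the family. It also concerns one suitably located local minimizer, which need not be the one that is computed.

This suggests a question. Suppose that an arbitrary local minimizer has found the true edges. How many false edges can it carry with them, and does the answer single out one penalty?

Existing guarantees mostly require either a well conditioned model or control of the objective value. Loh and Wainwright (2015, 2017) treat all stationary points when the restricted curvature of the loss dominates the concavity of the penalty. Wang, Kim and Li (2013) treat sparse local minimizers under a sparse eigenvalue condition. Zhang and Zhang (2012) bound the number of variables selected by global minimizers, and Ghosh, Gupta and Ghosh (2026) analyze the global minimizer of an adaptive log penalty. Without conditions on the design, local minimizers can predict poorly (Zhang, Wainwright and Jordan, 2017). For the lasso, high power forces false discoveries even with independent predictors (Su, Bogdan and Candès, 2017).

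Closest to our method are Chen, Xu and Ye (2010) and Liu et al. (2017), who use second-order optimality in single coordinates to bound the nonzero coefficients from below. We use it along the line from the estimate to a sparser model. For the logarithm, the curvature of the loss then cancels between the first-order and second-order conditions, and what remains is a count of edges. To our knowledge, this gives the first sharp bound on false selections at local minimizers that is free of both conditioning and objective-value assumptions.

Section 2 presents the bound. Section 3 determines the worst case as a function of the tuning parameter and compares penalties. Section 4 concludes, and the proofs are in the Appendix.

## 2 Local solutions of the joint estimation problem

### 2.1 Review of the joint estimator

In condition $t=1,\dots,T$ we observe $n_t$ vectors from $N_p(0,\Sigma_0^t)$, where $p\ge2$ and all observations are independent. Let $S^t$ be their second moment matrix, $n=\min_t n_t$ and $N=\sum_t n_t$. We write $\Omega=(\Omega^1,\dots,\Omega^T)$ for a tuple of positive definite matrices, and $\Sigma$, with the same decorations, for the tuple of inverses.

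For an unordered pair $e$ of distinct variables, let $x_e(\Omega)=\sum_t|\omega_e^t|$. The objective of Chun et al. (2015) is

$$
PL(\Omega)=L(\Omega)+\Lambda\sum_e f(x_e(\Omega)),\qquad 
L(\Omega)=\sum_t\frac{n_t}{2}\{\operatorname{tr}(S^t\Omega^t)-\log\det\Omega^t\}. \tag{1}
$$

Here $\Lambda=2\lambda$, because their tuning parameter $\lambda$ multiplies a sum over ordered pairs.

Up to additive constants, their penalties are $x^{1-\nu}$ for $\nu<1$, $\log x$ for $\nu=1$, and $-x^{1-\nu}$ for $\nu>1$. The last two are *truncated at $\varepsilon$*, that is, replaced on $[0,\varepsilon]$ by the tangent at $\varepsilon$. Until Section 3.2, $f$ is the truncated logarithm. For this penalty we always assume that

$$
\varepsilon\,\max_{t,j} n_tS^t_{jj}<\lambda. \tag{2}
$$

This can be checked from the data. Chun et al. use $\varepsilon=10^{-6}$.

The combined graph of $\Omega$ is $E(\Omega)=\{e:x_e(\Omega)>0\}$. Put $E=E(\Omega_0)$ and $q=|E|$. The *false edges* of $\hat\Omega$ are those in $E(\hat\Omega)\setminus E$. The *false discovery proportion* (FDP) is their number divided by $\max(|E(\hat\Omega)|,1)$.

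We say that $\Omega_*$ is *nested* in $\hat\Omega$ if $\hat\omega^t_e=0$ implies $\omega^t_{*,e}=0$. We call $\hat\Omega$ *covering* if $\Omega_0$ is nested in it, so that no edge of any condition is missed.

### 2.2 A counting property of the log penalty

The mechanism is clearest for least squares. Let $\hat\beta$ be a local minimizer, among vectors with the same support, of

$$
\tfrac12\|Y-X\beta\|^2+\Lambda\sum_{j:\beta_j\neq0}\log|\beta_j|. \tag{3}
$$

Suppose that $Y=X\beta_0$, where the support of $\beta_0$ lies in that of $\hat\beta$. Put $A=\beta_0-\hat\beta$, and $r_j=A_j/\hat\beta_j$ on the support. The first and second derivatives of (3) in direction $A$ give

$$
\Lambda\sum_j r_j=\|XA\|^2\ge\Lambda\sum_j r_j^2 .
$$

Thus $\sum_j(r_j-r_j^2)\ge0$. A false variable has $r_j=-1$ and contributes $-2$, while a true variable contributes at most $1/4$. Each false variable therefore needs eight true ones, whatever $X$ may be.

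To allow for noise, define

$$
\psi(y)=(1+y)(2-y)^2,\qquad 0\le y\le2,
$$

which decreases from 4 to 0.

**Proposition 1.** *Let $X$ and $Y$ be arbitrary, and let $\hat\beta$ be a local minimizer of (3) with $k+s$ nonzero coefficients, where $s<8k$. Compare the least squares fit on the selected variables with the fit after deleting any $k$ of them. The residual sum of squares increases by at least $\Lambda k\,\psi((s/k)^{1/3})$.*

For $k=1$ and $s=0$ the bound is $4\Lambda$, in agreement with the factor of four found by Frommlet and Nuel (2016) for orthogonal designs.

### 2.3 Algorithm

Objective (1) is minimized by repeatedly solving graphical lasso problems with weights $f'(x_e)$, as in Zou and Li (2008) and Candès, Wakin and Boyd (2008). No step increases $PL$. A fixed point that attracts all nearby starting values is therefore a local minimizer. Our upper bounds apply to every such point, however it was reached.

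Under (2), the diagonal estimate is always a local minimizer. No theorem about all local minimizers can therefore guarantee power, and false edges must be bounded in terms of what the estimate has captured.

### 2.4 The one-ninth law

Let

$$
K(\Omega_*)=\sum_t\frac{n_t}{2}\{\operatorname{tr}(\Sigma_0^t\Omega_*^t)-\log\det(\Sigma_0^t\Omega_*^t)-p\}
$$

be the Kullback–Leibler divergence of the true law of the sample from its law under $\Omega_*$.

**Theorem 1.** *For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that for any $\Omega_0$ the following holds with probability at least $1-1/(pN)$. For every $\lambda\ge C_\delta T\log(pN)$, every local minimizer $\hat\Omega$ of (1), and every $\Omega_*$ nested in $\hat\Omega$ with $\lambda|E(\Omega_*)|+K(\Omega_*)\le n/C_\delta$,*

$$
|E(\hat\Omega)|\le\Big(\frac98+\delta\Big)|E(\Omega_*)|+C_\delta\frac{K(\Omega_*)}{\lambda}. \tag{4}
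$$

*In particular, if $n\ge C_\delta\lambda q$, every covering local minimizer has at most $(1/8+\delta)q$ false edges.*

The true precision matrices may be arbitrarily ill conditioned, and $p$ may greatly exceed $n$. There is no restriction on the norm, size or objective value of $\hat\Omega$. The event is the same for all $\lambda$, so $\lambda$ may be chosen from the data within the stated range. Inequality (4) also allows missed edges and dense true networks, since the part of the truth that is left out is charged through $K(\Omega_*)$.

Taking $\delta=0.01$ shows that, when $q\le7$, a covering local minimizer has no false edge at all.

For comparison, the sparsistency theorem of Chun et al. excludes all false edges, but for one local minimizer. It assumes bounded eigenvalues, nonzero entries bounded away from zero, and $(p+q)\log p=o(n)$.

## 3 Worst-case performance

### 3.1 Dependence on the tuning parameter

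For $c>1/2$, let $y_c\in(1,2)$ solve $\psi(y_c)=1/c$, and put $\pi(c)=1/(1+y_c^3)$. For $0<c<1/2$, put $\pi(c)=1$.

**Theorem 2.** *Let $p\to\infty$ and $\lambda/\log p\to c\in(0,\infty)$, with $c\ne1/2$. Fix $\delta>0$.*

*(a) Suppose that $T=o(\log p)$ and that $\bar m$ is a sequence with $\bar m\log p=o(n)$. With probability tending to one, uniformly in $\Omega_0$, every covering local minimizer with at most $\bar m$ edges has FDP at most $\pi(c)+\delta$.*

*(b) For $T=1$, there are sample sizes with $p^2\log p=o(n)$ and matrices $\Omega_0$ such that, with probability tending to one, some covering local minimizer has FDP at least $\pi(c)-\delta$.*

The examples in (b) satisfy the assumptions of (a) with $\bar m=p^2$. Hence $\pi(c)$ is the exact worst case.

| $c$ | below $1/2$ | just above $1/2$ | 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\pi(c)$ | 1 | $1/2$ | 0.290 | 0.209 | 0.144 | $1/9$ |

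The jump comes from two ways of choosing a false edge. An isolated false edge can be chosen from about $p^2$ pairs, and such edges disappear at $c=1/2$. The remaining false edges must be connected to the true graph, which leaves only about $p$ choices for each.

### 3.2 Dependence on the penalty function

Let $\mathcal F$ be the class of nonconstant, nondecreasing, concave $C^1$ functions on $(0,\infty)$ that are $C^2$ outside a finite set. Outside that set define

$$
\alpha(x)=\sup_{d>0}\{df'(x)-d^2|f''(x)|\},\qquad \beta(x)=xf'(x)+x^2|f''(x)|,
$$

and let $R(f)=\sup\alpha/\inf\beta\in(0,\infty]$. For the logarithm, $\alpha$ and $\beta$ are the constants $1/4$ and $2$ of Section 2.2.

**Theorem 3.** *Let $f\in\mathcal F$.*

*(a) $R(f)\ge1/8$, with equality if and only if $f(x)=a\log x+b$ for some $a>0$ and $b$.*

*(b) Fix $T$ and $0<\rho<R(f)$. There are $p$ and $\varepsilon_0>0$ with the following property. Let $n_1=\dots=n_T=n\to\infty$, $\lambda\to\infty$ and $\lambda=o(n)$. Use $f$ in (1), truncated at any $\varepsilon\le\varepsilon_0$, or untruncated if $f(0+)$ is finite. Then there are $\Omega_0$ with $q\ge1$ such that, with probability tending to one, some covering local minimizer has more than $\rho q$ false edges. The variances of all the variables can be taken asymptotically equal.*

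### 3.3 Discussion on the choice of penalty

Consider the regime $T\log(pN)\ll\lambda\ll n/q$. By Theorems 1 and 3, the worst-case FDP of covering local minimizers is exactly $1/9$ for the logarithm, and strictly larger for every other member of $\mathcal F$.

When $f'(x)$ is proportional to $x^{-\nu}$,

$$
\frac{\alpha(x)}{\beta(z)}=\frac{(x/z)^{1-\nu}}{4\nu(1+\nu)} .
$$

This is unbounded unless $\nu=1$. The worst-case FDP is therefore one for every $\nu\ne1$, however close to 1. The same holds for the lasso, where $\alpha=\infty$, and for SCAD and MCP, where $\inf\beta=0$. These failures are not caused by unequal scaling of the variables. Thus the penalty that Chun et al. recommended is the only one in their family with a guarantee of this kind.

## 4 Conclusion

The log penalty limits the false edges of a covering local minimizer to one ninth of those selected, whatever the conditioning of the networks. This property characterizes the logarithm among concave penalties.

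The results count false edges in the combined graph, not within each condition. The lower bounds exhibit local minimizers, but do not show that a particular initial value leads to them. We do not know whether the size restriction in Theorem 2(a) can be removed for all $c>1/2$, or how far the requirement $n\ge C_\delta\lambda q$ can be relaxed.

## Appendix

Throughout, $C$ denotes an absolute constant whose value may change.

### Lemma 1

*Let $r\in\mathbb R^{k+s}$ have $k$ coordinates equal to $-1$, where $s<8k$, and put $y=(s/k)^{1/3}$. If $a>0$ and $a^2\ge\Lambda\sum r_j^2$, then*

$$
a-\frac{\Lambda}{a}\sum_j r_j\ge\sqrt{\Lambda k\,\psi(y)} .
$$

**Proof.** Write $a=u\sqrt{\Lambda k}$, so that $u\ge1$. Cauchy–Schwarz on the other $s$ coordinates gives $\sum r_j\le k(y^{3/2}\sqrt{u^2-1}-1)$. It therefore suffices to show that

$$
y^{3/2}\sqrt{u^2-1}+(2-y)\,u\sqrt{1+y}\le u^2+1 .
$$

The first term is at most $\frac y2(y+u^2-1)$, and the second is at most $\frac{2-y}{2}(u^2+1+y)$. These bounds sum to $u^2+1$. ∎

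### Proof of Proposition 1

Let $\tilde\beta$ be a least squares fit on the $s$ retained variables. Put $A=\tilde\beta-\hat\beta$, $r_j=A_j/\hat\beta_j$ and $a=\|XA\|$. Local minimality in direction $A$ gives

$$
(Y-X\hat\beta)'XA=\Lambda\sum r_j,\qquad a^2\ge\Lambda\sum r_j^2>0 .
$$

Let $P$ be the projection onto the selected columns. Then

$$
a^2-\Lambda\sum r_j=-(Y-X\tilde\beta)'XA\le a\,\|P(Y-X\tilde\beta)\| .
$$

The square of the last norm is the increase in the residual sum of squares. Now apply Lemma 1. ∎

### Lemma 2

*Under (2), a local minimizer of (1) has $x_e(\hat\Omega)>\varepsilon$ for every $e\in E(\hat\Omega)$. Moreover, a local minimizer subject to $E(\Omega)\subseteq G$, for any graph $G$, is an unconstrained local minimizer.*

**Proof.** In both cases, stationarity in the diagonal gives $\hat\Sigma^t_{jj}=S^t_{jj}$. Hence

$$
|\partial L/\partial\omega_e^t|=n_t|S_e^t-\hat\Sigma_e^t|\le2n_t\max_jS^t_{jj}<\Lambda/\varepsilon .
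$$

Stationarity in a nonzero entry with $x_e\le\varepsilon$ would require this derivative to have modulus $\Lambda/\varepsilon$. This proves the first claim. The strict inequality persists near $\hat\Omega$. There, setting the entries outside $G$ to zero cannot increase $PL$, which proves the second claim. ∎

### Optimality conditions

For tuples of symmetric matrices, write

$$
\langle M,A\rangle=\sum_t\frac{n_t}2\operatorname{tr}(M^tA^t),\qquad
\|A\|_\Sigma^2=\sum_t\frac{n_t}2\operatorname{tr}\{(\Sigma^tA^t)^2\},\qquad
Z(A)=\langle S-\Sigma_0,A\rangle .
$$

To *work on* a vertex set $V$ means to restrict all covariance matrices, including $S^t$, to $V\times V$. Precision matrices then denote the inverses of these restrictions, and $L$ denotes the marginal loss.

Let $\hat\Omega$ be a local minimizer and let $\Omega_*$ be nested in it. Let $V$ be the vertex set of a union of connected components of $E(\hat\Omega)$. Both tuples are block diagonal with respect to $V$ and its complement, so we may work on $V$. Suppose that $\Omega_*$ has $s$ edges there and that $\hat\Omega$ has $m=s+k$, with $k\ge1$. Define

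$$
A=\Omega_*-\hat\Omega,\quad a=\|A\|_{\hat\Sigma},\quad b=\|A\|_{\Sigma_*},\quad 
J=\langle\hat\Sigma-\Sigma_*,A\rangle,\quad W=\langle S-\Sigma_*,A\rangle .
$$

By nesting, $x_e(\hat\Omega+uA)=x_e(\hat\Omega)(1+ur_e)$ for small $|u|$ and suitable numbers $r_e$. On the $k$ edges absent from $\Omega_*$ we have $r_e=-1$. By Lemma 2, $PL$ is smooth along this line near $u=0$. Its first two derivatives give

$$
J-W=\Lambda\sum_e r_e,\qquad a^2\ge\Lambda\sum_e r_e^2 . \tag{5}
$$

Cauchy–Schwarz then yields

$$
\Lambda k\le W-J+a\sqrt{\Lambda s}. \tag{6}
$$

### Lemma 3

*In this setting, suppose that $s<8k$, that $|W|\le wb$, and that $\theta=(w+\sqrt{\Lambda s})\sqrt{2/n}\le1/2$. Then*

$$
\sqrt{\Lambda k\,\psi((s/k)^{1/3})}\le w+6\theta\,(w+\sqrt{\Lambda s}).
$$

**Proof.** We use the self-concordance of $-\log\det$ (Nesterov and Nemirovskii, 1994) in explicit form. Let $\kappa$ range over the eigenvalues of $\hat\Sigma^t\Omega_*^t$. Then $a^2$, $J$ and $b^2$ are the sums, with weights $n_t/2$, of $(\kappa-1)^2$, $(\kappa-1)^2/\kappa$ and $(\kappa-1)^2/\kappa^2$, respectively.

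Put $\eta=\max(a,b)\sqrt{2/n}$. Every $\kappa$ and every $1/\kappa$ is at most $1+\eta$. Hence

$$
J\ge\frac{\max(a,b)^2}{1+\eta},\qquad b\le(1+\eta)a .
$$

By (6), $J\le(w+\sqrt{\Lambda s})\max(a,b)$, so $\eta/(1+\eta)\le\theta$. It follows that $\eta\le2\theta$ and $a\le2(w+\sqrt{\Lambda s})$.

By (5), $\Lambda\sum r_e\ge(1-\eta)a^2-(1+\eta)wa$. Thus $a-\Lambda\sum r_e/a\le w+\eta(a+w)$, and Lemma 1 completes the proof. ∎

### Lemma 4

*Work on a fixed $V$, and let $\mathcal L$ be a fixed space of tuples of dimension $D$. Let $0<\zeta<1$, $x>0$ and $h=x+D\log(3/\zeta)$. With probability at least $1-e^{-x}$,*

$$
|Z(A)|\le\frac{\sqrt{2h}+h\sqrt{2/n}}{1-\zeta}\,\|A\|_{\Sigma_0}\qquad\text{for all }A\in\mathcal L .
$$

**Proof.** Let $\|A\|_{\Sigma_0}=1$. Diagonalization gives $Z(A)=\sum c_i(g_i^2-1)$, where the $g_i$ are independent standard normal variables, $\sum c_i^2=1/2$ and $2|c_i|\le\sqrt{2/n}$. Therefore

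$$
\log \mathbb E\, e^{uZ(A)}\le \frac{u^2}{2(1-u\sqrt{2/n})},\qquad 0<u<\sqrt{n/2}.
$$

As in Laurent and Massart (2000), this implies $P\{Z(A)>\sqrt{2h}+h\sqrt{2/n}\}\le e^{-h}$. Apply this on a $\zeta$-net of the unit sphere of $\mathcal L$ with at most $(3/\zeta)^D$ points. The norm of a linear functional is at most $(1-\zeta)^{-1}$ times its maximum on the net. ∎

### Proof of Theorem 1

**Step 1: the event.** Let $G$ be a graph with $m\ge1$ edges, and work on its set $V$ of nonisolated vertices. Put $h=mT\log(pN)$. Let $\mathcal L_G$ be spanned by $\Omega_0$ and the tuples supported on $G$ and the diagonal. Its dimension is at most $3Tm+1$.

We also need a finite approximating set. Let $\Omega$ be positive definite and supported on $G$ and the diagonal, with

$$
\operatorname{tr}(\Sigma^t\Omega_0^t)\le40(pN)^2\quad\text{for all }t. \tag{7}
$$

Put $\tau=1/(p^2N)$. Round each entry of $(\Omega_0^t)^{1/2}\Sigma^t(\Omega_0^t)^{1/2}$ down to a multiple of $\tau$, add $p\tau I$, and undo the congruence. The result satisfies

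$$
\Sigma^t\preceq\tilde\Sigma^t\preceq\Sigma^t+2p\tau\Sigma_0^t. \tag{8}
$$

Let $\mathcal N_G$ be the nonrandom set of all tuples $\tilde\Omega$ obtained in this way.

To count them, recall that $P$ real polynomials of degree at most $d$ in $D\le P$ variables have at most $(CdP)^D$ sign patterns in $\{-,0,+\}^P$ (Warren, 1968; Pollack and Roy, 1993). The rounding in condition $t$ is determined by the signs of

$$
\{(\Omega_0^t)^{1/2}\operatorname{adj}(\Omega^t)(\Omega_0^t)^{1/2}\}_{ij}-l\tau\det\Omega^t,
\qquad l\in\mathbb Z,\quad |l|\le 40(pN)^2/\tau+1 .
$$

These polynomials have degree at most $p$ in at most $3m$ variables. Hence $\log|\mathcal N_G|\le Ch$.

With probability at least $1-1/(pN)$, the following hold for all $G$:

1. $|Z(A)|\le C(\sqrt h+h/\sqrt n)\|A\|_{\Sigma_0}$ for all $A\in\mathcal L_G$.
2. $L(\Omega_0)-L(\tilde\Omega)\le Ch$ for all $\tilde\Omega\in\mathcal N_G$.
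3. $\langle S,\Omega_0\rangle\le2(pN)^2$.

Item 1 follows from Lemma 4. Item 2 follows from Markov's inequality, since a likelihood ratio has mean one. In both cases we take a union bound over $m$ and the at most $p^{2m}$ graphs with $m$ edges. The quantity in item 3 is largest when $V$ contains all variables, and then it has mean $pN/2$, so Markov's inequality applies again.

**Step 2: the reference model.** Fix $\hat\Omega$ and $\Omega_*$ as in the theorem. Take $G=E(\hat\Omega)$, work on its $V$, and use the notation of (5). We may assume that $k\ge1$. Write $K=K(\Omega_*)$, and note that marginalizing to $V$ cannot increase the divergence.

We will twice use the inequality

$$
u-1-\log u\ge\frac{(u-1)^2}{2\max(1,u)}. \tag{9}
$$

For large $C_\delta$, the hypothesis gives $\Lambda s\le n/32$ and places all eigenvalues of $\Sigma_0^t\Omega_*^t$ in $[1/2,2]$. By (9) and Cauchy–Schwarz,

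$$
\|\Omega_*-\Omega_0\|_{\Sigma_0}\le2\sqrt K,\qquad 
|\langle\Sigma_0-\Sigma_*,A\rangle|\le2\sqrt K\,b,\qquad \|A\|_{\Sigma_0}\le2b. \tag{10}
$$

Since $K\le n$, item 1 gives

$$
L(\Omega_*)-L(\Omega_0)\le K+Z(\Omega_*-\Omega_0)\le C(K+h). \tag{11}
$$

**Step 3: large graphs are impossible.** We have

$$
W-J=\langle S,\Omega_*\rangle-\langle S,\hat\Omega\rangle-\langle\hat\Sigma,\Omega_*\rangle+N|V|/2. \tag{12}
$$

Also $a\le\sum_t\sqrt{n_t/2}\,\{\operatorname{tr}(\hat\Sigma^t\Omega_*^t)+|V|\}$, so

$$
a\sqrt{\Lambda s}\le\tfrac12\{\langle\hat\Sigma,\Omega_*\rangle+N|V|/2\}.
$$

Substituting in (6) and using item 3 gives

$$
\langle\hat\Sigma,\Omega_*\rangle\le2\langle S,\Omega_*\rangle+\tfrac32pN\le10(pN)^2 .
$$

Thus $\hat\Omega$ satisfies (7) and has an approximation $\tilde\Omega\in\mathcal N_G$.

Put $\tilde a=\|\Omega_*-\tilde\Omega\|_{\tilde\Sigma}$. By (8), $0\preceq\tilde\Sigma^t-\hat\Sigma^t\preceq4p\tau\Sigma_*^t$. Consequently

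$$
\tilde\Omega^t\preceq\hat\Omega^t,\qquad \langle\tilde\Sigma-\hat\Sigma,\Omega_*\rangle\le2,\qquad |a-\tilde a|\le3 .
$$

It follows from (12) that

$$
W-J\le L(\Omega_*)-L(\tilde\Omega)-\tilde D+2,
$$

where $\tilde D$ is the sum of $(n_t/2)(\kappa-1-\log\kappa)$ over $t$ and the eigenvalues $\kappa$ of $\tilde\Sigma^t\Omega_*^t$. By (9),

$$
\tilde D\ge\frac{\tilde a^2}{2(1+\tilde a\sqrt{2/n})}\ge\frac14\min\big(\tilde a^2,\ \tilde a\sqrt{n/2}\big).
$$

Since $\Lambda s\le n/32$, this implies $\tilde a\sqrt{\Lambda s}-\tilde D\le\Lambda s$.

Combining these bounds with (6), (11) and item 2 gives $\Lambda m\le C(\Lambda s+K+h)$. Because $h\le\lambda m/C_\delta$, the last term can be absorbed. We obtain

$$
\Lambda m\le C(\Lambda s+K)\le Cn/C_\delta. \tag{13}
$$

**Step 4: the sharp constant.** By (13), $h\le n$. Item 1 and (10) then give $|W|\le wb$ with $w=C\sqrt{h+K}$.

Suppose that (4) fails. Then $k>(1/8+\delta)s$, so $k\psi((s/k)^{1/3})\ge c_\delta m$ for some $c_\delta>0$ depending only on $\delta$. Also $K<\lambda m/C_\delta$, so $w\le C\sqrt{\Lambda m/C_\delta}$. By (13), $\theta\le C/\sqrt{C_\delta}$.

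Lemma 3 now gives $\sqrt{c_\delta}\le C/\sqrt{C_\delta}$, which is false for large $C_\delta$. This proves (4). The last assertion of the theorem is the case $\Omega_*=\Omega_0$. ∎

### Lemma 5

*Consider one condition. Fix $p$, a positive definite $\Gamma$ and a symmetric $B$. Let $\Lambda=o(n)$ and $\Omega_0=\sqrt{n/\Lambda}\,\Gamma^{-1}+B$. As $n\to\infty$, uniformly over bounded sets of symmetric $U$,*

$$
\frac{L(\Omega_0+U)-L(\Omega_0)}{\Lambda}=\frac14\operatorname{tr}\{(\Gamma U)^2\}+\frac{\operatorname{tr}(\Xi_nU)}{2\sqrt\Lambda}+o(1).
$$

*Here $\Xi_n$ converges in law to a centered Gaussian matrix $\Xi$ with the same covariance as $XX'$, where $X\sim N(0,\Gamma)$.*

**Proof.** We have $\sqrt{n/\Lambda}\,\Sigma_0\to\Gamma$. By Taylor expansion, the numerator on the left is

$$
\frac n2\operatorname{tr}\{(S-\Sigma_0)U\}+\frac n4\operatorname{tr}\{(\Sigma_0U)^2\}+O(n\|\Sigma_0\|^3).
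$$

Apply the central limit theorem to $\Xi_n=n(S-\Sigma_0)/\sqrt\Lambda$. ∎

We will split the variables into *regulators* and *targets*, and take $\Gamma=\operatorname{diag}(H/v,vI)$ with $v>0$. The limit then separates into strictly convex quadratics in the two diagonal blocks of $U$, and one term

$$
\tfrac12u_l'Hu_l+\xi_l'u_l/\sqrt\Lambda \tag{14}
$$

for each target $l$. The vector $u_l$ holds the entries of $U$ joining $l$ to the regulators, and the $\xi_l$ are independent $N(0,H)$ vectors.

### Proof of Theorem 2

**Part (a).** We may assume that $c>1/2$. Consider two classes of graphs with at most $\bar m$ edges.

The first class consists of the graphs $E\cup F$ in which $F$ is a set of $k>q/8$ false edges and every nontrivial component contains a true edge. For given $k$ there are at most $4^{q+k}p^k$ of them. To see this, process the endpoints of true edges first, and then other vertices in their order of discovery. At each vertex, list the other endpoints of its edges in $F$ that have not yet been listed. The list lengths form a weak composition of $k$ into $2q+k$ parts, and each of the $k$ entries has at most $p$ values.

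The second class consists of all graphs with $k\ge1$ edges. For given $k$ there are at most $p^{2k}$ of them.

In both classes, $\dim\mathcal L_G\le27Tk+1=o(k\log p)$. Fix a small $\zeta>0$. Apply Lemma 4 with $x$ equal to the logarithm of the relevant bound plus $\zeta k\log p$. The total failure probability is at most $2\sum_{k\ge1}p^{-\zeta k}\to0$. Since $k\log p=o(n)$, every graph in class $j=1,2$ satisfies $|Z(A)|\le w\|A\|_{\Sigma_0}$ on $\mathcal L_G$, where

$$
w^2=\frac{2(j+\zeta+o(1))}{(1-\zeta)^2}\,k\log p .
$$

Take $\Omega_*=\Omega_0$ in Lemma 3, so that $W=Z(A)$ and $\theta\to0$ uniformly. For a union of components of $E(\hat\Omega)$ in class $j$, with $s$ true and $k$ false edges, we obtain

$$
\psi((s/k)^{1/3})\le\frac{j+\zeta}{c(1-\zeta)^2}+o(1). \tag{15}
$$

A nontrivial component with no true edge would satisfy (15) with $j=2$ and $s=0$. This is impossible for small $\zeta$, because $\psi(0)=4>2/c$.

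Now let $k$ be the total number of false edges. If $k\le q/8$, the FDP is at most $1/9<\pi(c)$. Otherwise $E(\hat\Omega)$ belongs to the first class, and (15) holds with $j=1$ and $s=q$. The FDP equals $1/(1+q/k)$. The claim follows for small $\zeta$, because $\psi$ is continuous and strictly decreasing.

**Part (b).** For each $p$ we hold $\Lambda$ fixed and let $n\to\infty$ in Lemma 5. Condition (2) then forces $\varepsilon\to0$. Entries of $\Omega_0$ at which $\Gamma^{-1}$ is nonzero diverge, so their log penalties vary by $o(1)$ over bounded sets of $U$.

It suffices to find a graph, and a compact set of matrices $U$ supported on it and the diagonal, with two properties. On this set the other edge entries of $\Omega_0+U$ stay away from zero, and the limiting objective does not attain its minimum on the relative boundary.

Indeed, by Skorokhod's representation we may assume that $\Xi_n\to\Xi$ almost surely. Uniform convergence then gives an interior minimizer for large $n$, which is an unconstrained local minimizer by Lemma 2. We will show that such a set exists with probability tending to one as $p\to\infty$. Choosing $n=n_p\ge p^3$ large enough then completes the proof.

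*The case $c<1/2$.* Take $\Gamma=I$ and $B=0$. The limiting criterion for one edge is $u^2/2-g_eu+\log|u|$, where the $g_e$ are independent $N(0,1/\Lambda)$ variables. It has a strict local minimum at some $u>1$ whenever $g_e>2$. Since $\max_eg_e\to\sqrt{2/c}>2$ in probability, a graph with one false edge has the required property. Its FDP is one.

*The case $c>1/2$.* Choose integers $s,k$ such that $y=(s/k)^{1/3}\in(y_c,2)$ and $1/(1+y^3)>\pi(c)-\delta$. Choose $\gamma>0$ with $\psi(y)<\gamma^2<1/c$. Put

$$
\sigma=\sqrt{1+y},\qquad r=(\sigma^2-\gamma\sigma+1)/y^3>0,
$$

and define, for $b\in\mathbb R^k$ near $\mathbf 1$,

$$
\phi(b)=\sum_j\Big\{\tfrac12(\sigma b_j-\gamma)^2+\log b_j\Big\}+s\log\Big(1+r-\frac rk\sum_jb_j\Big).
$$

The gradient of $\phi$ vanishes at $\mathbf 1$, and the smallest eigenvalue of its Hessian there is $y-y^3r^2$. This is positive, because $r<1/y$ is equivalent to $(2-y)\sqrt{1+y}<\gamma$. Hence $\mathbf 1$ is a strict local minimizer.

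Take as regulators $s$ hubs, indexed by $i$, and $M=\lfloor p/\log p\rfloor$ decoys, indexed by $j$. The other $\ell=p-M-s$ variables are targets. Let $H$ be the covariance matrix of

$$
X_i=\sqrt p\,\eta_i,\qquad X_j=\frac rk\sum_iX_i+\sigma\eta_j,
$$

where the $\eta$'s are independent standard normal variables. Let $\Gamma=\operatorname{diag}(H,I)$. Let $B$ equal $1+r$ on hub–target pairs and zero elsewhere. The decoys are independent given the hubs, so $q=s\ell+O(M)$.

Let $b$ denote the entries of $\Omega_0+U$ joining one target to the regulators. Up to a constant, (14) equals

$$
\frac12\sum_iz_i^2+\frac12\sum_j(\sigma b_j-g_j)^2,\qquad 
z_i=\sqrt p\,\Big(b_i+\frac rk\sum_jb_j-1-r\Big)-g_i,
$$

where the $g$'s are independent $N(0,1/\Lambda)$ variables.

The number of decoys with $|g_j-\gamma|\le1/\log p$ is binomial with mean $p^{1-c\gamma^2+o(1)}$. By Chernoff and union bounds, with probability tending to one, every target has at least $k$ such decoys and has $\max_i|g_i|\le3$. Add to the true graph the edges from each target to $k$ such decoys.

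In the coordinates $(z,(b_j))$, the penalized limiting criterion for each target is then a constant plus

$$
\tfrac12\|z\|^2+\phi((b_j))+o(1)\qquad(p\to\infty).
$$

This holds uniformly over the targets and over a small fixed ball around $(0,\mathbf 1)$. On that ball all $s+k$ edge entries exceed $1/2$, and the minimum is not attained on the boundary.

In the remaining free entries the limit is a strictly convex quadratic, and we take a ball around its minimizer. The product of all these sets has the required properties. The resulting local minimizer is covering and has $k\ell$ false edges. Its FDP tends to $1/(1+y^3)$. ∎

### Proof of Theorem 3

**Part (a).** The logarithm has $R=1/8$. Conversely, suppose that $R(f)\le1/8$. Then $\sup\alpha<\infty$ and $\inf\beta>0$. The latter forces $f'>0$ everywhere, since $f'$ remains zero once it vanishes.

Multiply $f$ by a constant so that $\sup\alpha=1/4$. Then $\beta\ge2$, and $\alpha=f'^2/(4|f''|)$ gives $(1/f')'\ge1$ outside a finite set. Integrating yields $1/f'(x)\ge x$. The continuous function

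$$
u(x)=\frac{1-xf'(x)}{x^2}
$$

therefore satisfies $0\le u(x)\le x^{-2}$. Outside a finite set,

$$
u'(x)=\frac{\beta(x)-2}{x^3}\ge0 .
$$

A nonnegative, nondecreasing function that tends to zero at infinity vanishes identically. Hence $f'(x)=1/x$.

**Part (b).** Since $\rho<R(f)$, there are points $x,z$ near which $f$ is $C^2$, a number $d>0$, and integers $s,k\ge2$ with $k/s>\rho$, such that

$$
s\{df'(x)-d^2|f''(x)|\}>k\beta(z). \tag{16}
$$

In $\mathbb R^{s+k}$, put $\hat b=(x\mathbf 1_s,z\mathbf 1_k)$, $b_0=((x+d)\mathbf 1_s,0)$ and $A=b_0-\hat b$. Let $g$ have entries $f'(\hat b_j)$, let $D=\operatorname{diag}(|f''(\hat b_j)|)$, and let $u=g-DA$. Inequality (16) says that $A'u>0$. Define

$$
H=D+\frac{uu'}{A'u}+I-\frac{AA'}{A'A}.
$$

Then $HA=g$ and $H\succ D$. Hence $\hat b$ is a nondegenerate local minimizer of

$$
\tfrac12(b-b_0)'H(b-b_0)+\sum_jf(|b_j|). \tag{17}
$$

We adjust $H$ twice. First, its diagonal is constant on each of the two blocks. Adding a nonnegative multiple of the centering matrix of one block makes the whole diagonal equal to some $v^2$, and preserves $HA=g$ and $H\succ D$.

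Second, we perturb the off-diagonal entries slightly so that $H^{-1}$ has no zero entry. This is possible because each cofactor is a nonzero polynomial in those entries. By the implicit function theorem, (17) still has a nondegenerate local minimizer with positive coordinates. Call it $\hat b$ again, and let $\varepsilon_0=\min_j\hat b_j/2$.

Use $s+k$ regulators and $\ell$ targets. In condition 1, apply Lemma 5 with $\Gamma=\operatorname{diag}(H/v,vI)$. Let $B$ join every target to the regulators by $b_0$, and be zero elsewhere. In the other conditions take $\Gamma=vI$ and $B=0$. All variances are then asymptotic to $v\sqrt{\Lambda/n}$. Since $\Lambda\to\infty$, the noise terms vanish in probability.

By monotonicity, the penalty does not increase if we replace by zero the target–target entries and all off-diagonal entries of conditions $2,\dots,T$. After this replacement, the penalty on a regulator–regulator pair equals a constant plus $\pm f'(\infty)U^1_e+o(1)$.

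Let $Q(U)$ be the sum of the limiting losses and these reduced penalties. It consists of $\ell$ copies of (17) and a strictly convex quadratic in the remaining entries. It thus has a strict local minimizer $\hat U$ at which every target has coefficients $\hat b$ and all the replaced entries are zero.

On a small closed ball around $\hat U$, we have uniformly

$$
\Lambda^{-1}PL(\Omega_0+U)-c_n\ge Q(U)-o_P(1),
$$

where $c_n$ does not depend on $U$. At $\hat U$, equality holds up to $o_P(1)$. With probability tending to one, the minimum of $PL$ over the ball is therefore attained in its interior.

This local minimizer contains all regulator–regulator and regulator–target edges in condition 1. It is therefore covering and has at least $k\ell$ false edges, while $q=s\ell+\binom{s+k}{2}$. For a large enough fixed $\ell$, we have $k\ell>\rho q$. ∎
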